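\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tree}{\mathrm{Tree}}

\title{Depth cannot replace precision in transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that no constant number of layers can compensate for low numerical precision. A fixed softmax transformer with two layers, one head and no MLP computes, with $O(n)$ bits of precision, a function of $n$ bits that is hard at every constant depth. Namely, an $L$-layer decoder for this function with dimension $d$, $H$ heads, precision $p$ and $T$ steps of chain of thought needs $(T+1)(dHp)^L\ge n^{1-o(1)}$. For each fixed $L$, such a separation is already achieved by a one-layer transformer of constant size.
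\end{abstract}

\section{Introduction}

Unconditional lower bounds for softmax transformers usually come from communication complexity. This method was first applied to one layer~\cite{sht,pnp,bhbk}. Chen, Peng, and Wu~\cite{cpw} then reached every constant depth: an $L$-layer decoder for their composition task needs $dHp\ge n^{2^{-4L}}$, where $d$ is the dimension, $H$ is the number of heads, and $p$ is the number of bits of precision. Such bounds concern the \emph{product} of size and precision, so they do not tell us what a small transformer can do with long numbers.

Kozachinskiy~\cite{koz} took up this question for one layer. By a VC dimension argument, later developed in~\cite{strassen}, he showed that a small one-layer transformer cannot compose two functions even with infinite precision. Two low-precision layers can do this, so precision cannot replace the second layer. He also observed that precision does help with palindromes. One layer of constant size recognizes them with $O(n)$ bits, whereas $n^{o(1)}$ bits force polynomial dimension. Finer one-layer trade-offs for equality-like tasks appear in~\cite{cpa}. For several layers over the reals, Dooley et al.~\cite{dooley} bound the VC dimension and deduce that some symmetric functions are inexpressible.

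The palindrome example disappears when a second layer is allowed. Every position in the second half looks up its mirror image, and the next layer searches for a mismatch (compare~\cite{bhbk}). One might therefore guess that a few additional layers always make long numbers unnecessary. This is what happens for threshold circuits, where one additional layer removes large weights at polynomial cost~\cite{ghr}. Constant precision is known to be weaker than logarithmic precision at every constant depth~\cite{llzm}, but that argument goes through $AC^0$ and does not apply beyond logarithmic precision.

\medskip

We refute this guess for decoders. Our main result (Theorem~\ref{thm:main}) gives explicit functions $F_n\colon\{0,1\}^n\to\{0,1\}$ that are computed by a single softmax head followed by averaging, in dimension $9$ and with $O(n)$ bits of precision. Every $L$-layer decoder that computes $F_n$ with $T$ steps of chain of thought satisfies
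\[(T+1)\cdot(dHp)^L\ge n^{1-o(1)},\]
as long as $L\le\sqrt{\log n}/\log\log n$. Thus, with size and precision $n^{o(1)}$, no constant depth suffices, even with a chain of thought of length $n^{0.99}$. If $L$ is fixed in advance, the high-precision transformer can have just \emph{one} layer and constantly many heads (Theorem~\ref{thm:one}). Padding gives a hierarchy at every scale of precision (Corollary~\ref{cor:hier}).

The lower bound holds in a generous model. Weights are arbitrary reals, MLPs are arbitrary functions, softmax is evaluated exactly, and only the outputs of the heads are rounded. It also holds for randomized decoders. It does rely on the causal mask, without which polynomial lower bounds face a barrier from circuit complexity~\cite{cpw}. As in the palindrome construction, our upper bounds use a positional encoding that depends on $n$ and contains long numbers.

The hard task asks for the sign of an arithmetic expression. On the hard inputs, each level of the expression cancels the leading digits produced by the previous level. High-precision attention evaluates the whole expression at once, while a low-precision decoder needs a new layer for every cancellation.

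The proof builds on three known ideas. A single cancellation is a variant of the matrix of Hatami, Hosseini, and Lovett~\cite{hhl}, which has constant sign rank and tiny discrepancy. From~\cite{cpw} we take input segments of rapidly decreasing length, and the observation that a prefix does not remember the queries made to it. This observation lets us run two continuations of the same prefix and apply the Cauchy--Schwarz inequality once per layer, in the spirit of~\cite{bns}.

\section{The model}

We write $\log$ for the binary logarithm. Our tasks are built from the following expression.

\begin{definition}
Let $L,R\ge1$ and $\rho\ge5$ be integers. For $t=1,\ldots,L$, put
\[m_t=R\rho^{L+1-t},\qquad B_t=2^{m_t}.\]
An \emph{$(L,\rho,R)$-tree} is a complete binary tree with leaves on level $0$ and root on level $L$, whose nodes hold non-negative integers written in binary.
\begin{itemize}
\item A leaf holds an integer with $5m_1$ bits. This integer is its \emph{value}.
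\item A node on level $t\ge1$ holds an integer $b$ with $m_t$ bits and an integer $c$ with $7m_t$ bits. If its children have values $y_1,y_2$, then its value is
\[\frac{c-y_1-by_2}{2B_t^2}.\]
\end{itemize}
The function $\tree$ of all these bits equals $1$ if and only if the value of the root is at least $1$.
\end{definition}

Level $0$ has $5\cdot2^Lm_1$ bits, and level $t\ge1$ has $8\cdot2^{L-t}m_t$ bits. The value of the root is a polynomial of degree $L+1$ in fewer than $3\cdot2^L$ integers. Its coefficients become integers after multiplication by $2^{4m_1}$.

\begin{definition}
An \emph{$L$-layer decoder} of dimension $d$ with $H$ heads consists of
\begin{itemize}
\item a positional encoding $\mathrm{PE}\colon\{1,\ldots,n\}\times\{0,1\}\to\R^d$;
\item matrices $K,Q,V\in\R^{d\times d}$ for every head of every layer;
\item a function $\mathcal N_\ell\colon(\R^d)^{H+1}\to\R^d$ for every layer $\ell$.
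\end{itemize}
\end{definition}

On input $x_1\ldots x_n$, position $i$ starts in the state $h_i^0=\mathrm{PE}(i,x_i)$. At this position, a head of layer $\ell$ outputs
\begin{equation}\label{eq:head}
\frac{\sum_{j\le i}e^{\langle Kh_j^{\ell-1},\,Qh_i^{\ell-1}\rangle}\,Vh_j^{\ell-1}}
{\sum_{j\le i}e^{\langle Kh_j^{\ell-1},\,Qh_i^{\ell-1}\rangle}}.
\end{equation}
The state $h_i^\ell$ is obtained by applying $\mathcal N_\ell$ to $h_i^{\ell-1}$ and the outputs of the $H$ heads. The decoder has \emph{no MLP} if every $\mathcal N_\ell$ just adds its arguments. The answer is $1$ if and only if the last coordinate of the final state of the last position is positive.

This defines infinite precision. A decoder has \emph{precision $p\ge 1$} if each coordinate of~\eqref{eq:head} is rounded before it is used. A rounding is any non-decreasing map $\R\to\R$ with at most $2^p$ values, and it may depend on the layer. This covers fixed-point and floating-point formats. Nothing else is rounded.

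A \emph{chain of thought} with $T$ steps appends $T$ positions to the input. The initial state of each new position is an arbitrary function of its index and of the final state of the preceding position. The answer is then read at position $n+T$.

\section{Proofs}

We begin with the lower bound for one tree. We allow fixed bits between its levels, so that we can later place many trees in the same input.

\begin{theorem}\label{thm:lower}
Consider an $(L,\rho,R)$-tree with at most $n$ bits. Suppose that the input consists of consecutive segments $S_0,\ldots,S_L$ and a non-empty tail, that the bits of level $t$ lie in $S_t$, and that all other bits are fixed. Let $|S_t|\le Wm_t$ for $t\ge1$.

There is a distribution on such inputs with the following property. Take any $L$-layer decoder with $dHp=s$ for which the tail and the chain of thought together occupy at most $R$ positions. If
\begin{equation}\label{eq:ratio}
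\rho\ge32LWs\log n,
\end{equation}
then its answer equals $\tree$ with probability at most $1/2+2^{-\rho R/4}$.
\end{theorem}

\begin{proof}
\textbf{The distribution.}
Put $D_L=2$, and $D_t=B_{t+1}^5$ for $t<L$. Since $\rho\ge5$, we have $D_t\le B_t$ for all $t\ge1$. Give each node on level $t$ an independent uniform \emph{label} from $\{0,\ldots,D_t-1\}$. Let $A_t$ be the vector of labels on level $t$.

Each leaf holds its label. Now take a node on level $t\ge1$ with label $a$, whose children have labels $a_1,a_2$, and write $B=B_t$. Choose independent uniform integers $b\in[0,B)$ and $r\in[B^2,2B^2)$. The node holds $b$ and
\begin{equation}\label{eq:c}
c=a_1+ba_2+2B^2a+r.
\end{equation}
We have $c<B^6+2B^3\le B^7$, so $c$ fits into $7m_t$ bits.

The label of each node is the integer part of its value. Indeed, suppose that the children have values $a_1+\theta_1$ and $a_2+\theta_2$ with $\theta_1,\theta_2\in[0,1)$. Then the node has value
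\[a+\frac{r-\theta_1-b\theta_2}{2B^2}\in[a,a+1).\]
In particular, $\tree$ equals the uniform bit $A_L$.

We first show that a level hides its labels, even if it is generated twice over the same children. Fix $t\ge1$ and two possible values $\alpha,\beta$ of $A_t$. Choose $A_{t-1}$ uniformly. Generate two contents $Y,Y'$ of $S_t$ by~\eqref{eq:c}, with independent choices of all $b$ and $r$, using the labels $\alpha$ for $Y$ and $\beta$ for $Y'$. Let $\mu(\alpha,\beta)$ be the distribution of $(Y,Y')$.

\begin{lemma}\label{lem:shift}
For all $\alpha,\alpha',\beta$, the total variation distance between $\mu(\alpha,\beta)$ and $\mu(\alpha',\beta)$ is at most $2^{L+1}/B_t$.
\end{lemma}

\begin{proof}
There are at most $2^{L-1}$ nodes on level $t$, and they are independent. It therefore suffices to prove the bound $4/B$ for one node, where $B=B_t$.

Let this node hold $(b,c)$ in $Y$ and $(b',c')$ in $Y'$, and let $a,a'$ be its labels in $\alpha,\alpha'$. The event $b=b'$ has probability $1/B$. Fix any $b\ne b'$, and fix the integer $r'$ used for $c'$. Division with remainder gives integers $u,e$ with
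\[2B^2(a-a')=u(b-b')+e,\qquad |u|\le2B^3,\qquad |e|<B.\]
Replace $a$ by $a'$ and, at the same time, apply the translation
\[(a_1,a_2,r)\mapsto(a_1-ub',\ a_2+u,\ r+e).\]
By~\eqref{eq:c}, this changes neither $c$ nor $c'$. The triple $(a_1,a_2,r)$ is uniform on a box with sides $B^5,B^5,B^2$. Hence the translation moves its distribution by at most
\[\frac{|u|b'+|u|}{B^5}+\frac{|e|}{B^2}\le\frac3B\]
in total variation.
\end{proof}

\textbf{Observers.}
Let $X_t$ be the content of $S_0,\ldots,S_t$. Because of the causal mask, all states in these segments are functions of $X_t$. A \emph{$t$-probe} is a test of the form
\[\sum_{j\in S_0\cup\ldots\cup S_t}w_j(h_j^0,\ldots,h_j^{t-1})>\theta,\]
where $\theta\in\R$ and the $w_j$ are arbitrary real functions. A \emph{$t$-observer of cost $q$} is a function of $X_t$ with values in $[-1,1]$ that is computed by a decision tree making at most $q$ such probes. A $0$-observer is constant.

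\begin{lemma}\label{lem:sim}
Fix the bits in the $z$ positions following $S_t$. The states $h^0,\ldots,h^t$ of these positions can be found with at most $tsz$ adaptive $t$-probes. For $t=L$, the $z$ positions may include the chain of thought.
\end{lemma}

\begin{proof}
Proceed position by position, and within a position layer by layer. Binary search finds a rounded coordinate of~\eqref{eq:head} with $p$ comparisons to constants. After multiplication by the positive denominator, each comparison asks for the sign of a sum over $j\le i$. The query $Qh_i^{\ell-1}$ and the summands from positions after $S_t$ are already known. The remaining summands are functions of $h_j^{\ell-1}$ with $\ell\le t$. Thus each comparison is a $t$-probe or the negation of one.
\end{proof}

The next lemma separates an observer's view of $S_t$ from its view of the earlier segments. It uses the standard reduction of integer comparison to equality.

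\begin{lemma}\label{lem:split}
Let $t\ge1$, and let $\sigma$ be the list of the states $h^0,\ldots,h^{t-1}$ of all positions in $S_t$. Every $t$-observer of cost $q$ can be written as a finite sum
\[\sum_\tau\lambda_\tau\, f_\tau(X_{t-1})\,g_\tau(\sigma),
\qquad |f_\tau|,|g_\tau|\le1,\qquad\sum_\tau|\lambda_\tau|\le n^{2q}.\]
\end{lemma}

\begin{proof}
Call $\sum|\lambda_\tau|$ the weight of such a sum. A probe has the form $u(X_{t-1})>v(\sigma)$, where $u$ takes at most $2^n$ values. Let $I$ be the number of these values that are at most $u(X_{t-1})$, and let $I'$ be the number that are at most $v(\sigma)$. The probe asks whether $I>I'$, and both integers have $n+1$ bits.

Its indicator is a sum of $n+1$ terms, one for each bit position. Such a term says that $I$ has $1$ there, $I'$ has $0$ there, and the strings $\xi,\xi'$ of their higher bits coincide. The indicator of $\xi=\xi'$ is the average of $\chi(\xi)\chi(\xi')$ over all functions $\chi$ with values $\pm1$. So each term has weight $1$, and either outcome of the probe has weight at most $n+2$.

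Weights multiply under products. The decision tree has at most $2^q$ leaves, so the total weight is at most $(2n+4)^q\le n^{2q}$ (clearly $n\ge4$).
\end{proof}

\textbf{The induction.}
For $t\ge1$, put $q_t=m_t/(16\log n)$ and $\eta_t=2^{-m_t/4}$. We claim that every $t$-observer $O$ of cost $q_t$ satisfies
\begin{equation}\label{eq:claim}
\bigl|\E[O\mid A_t=\alpha]-\E[O\mid A_t=\alpha']\bigr|\le\eta_t
\qquad\text{for all }\alpha,\alpha'.
\end{equation}
For $t=0$, this holds with $\eta_0=0$ and $q_0=\infty$.

Let $t\ge1$, and write $X=X_{t-1}$. Note that $X$ is independent of $A_t$. Consider one product $f(X)g(\sigma)$ from Lemma~\ref{lem:split}. The list $\sigma$ is determined by $X$ and the content $Y$ of $S_t$, so we may write $g(X,Y)$ for $g(\sigma)$. Define
\[G_\beta(X)=\E[g(X,Y)\mid X,\ A_t=\beta],\qquad
\pi(\beta,\beta')=\E[G_\beta(X)G_{\beta'}(X)].\]
Our product contributes $\E[f(X)(G_\alpha(X)-G_{\alpha'}(X))]$ to the difference in~\eqref{eq:claim}. By Cauchy--Schwarz, the square of this contribution is at most
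\begin{equation}\label{eq:cs}
\E(G_\alpha-G_{\alpha'})^2
=\bigl(\pi(\alpha,\alpha)-\pi(\alpha',\alpha)\bigr)
+\bigl(\pi(\alpha',\alpha')-\pi(\alpha,\alpha')\bigr).
\end{equation}
Here $\pi(\beta,\beta')=\E[g(X,Y)g(X,Y')]$, where $Y$ and $Y'$ are generated independently given $X$, with labels $\beta$ and $\beta'$.

Fix two strings $y,y'$, and apply Lemma~\ref{lem:sim} to each of them as a continuation of $X$. This shows that $X\mapsto g(X,y)g(X,y')$ is a $(t-1)$-observer of cost $2LsWm_t$, which is at most $q_{t-1}$ by~\eqref{eq:ratio}. Let $\kappa(y,y')\in[-1,1]$ be its mean. By induction, conditioning on any value of $A_{t-1}$ changes this mean by at most $\eta_{t-1}$. Given $A_{t-1}$, the pair $(Y,Y')$ is independent of $X$. Therefore,
\[\Bigl|\pi(\beta,\beta')-\E_{(Y,Y')\sim\mu(\beta,\beta')}\,\kappa(Y,Y')\Bigr|\le\eta_{t-1}.\]
Using Lemma~\ref{lem:shift} and $\eta_{t-1}\le1/B_t$, we bound~\eqref{eq:cs} by
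\[4\eta_{t-1}+4\cdot\frac{2^{L+1}}{B_t}\le\frac{2^{L+4}}{B_t}.\]
The products in Lemma~\ref{lem:split} have total weight at most $n^{2q_t}=2^{m_t/8}$. So the left-hand side of~\eqref{eq:claim} is at most
\[2^{m_t/8}\cdot2^{(L+4-m_t)/2}\le2^{-m_t/4},\]
because $m_t\ge\rho\ge32L\ge4L+16$. This proves the claim.

Finally, encode the answers $1$ and $0$ of the decoder as $O=1$ and $O=-1$. By Lemma~\ref{lem:sim}, $O$ is an $L$-observer of cost $LsR\le q_L$. The answer is correct with probability
\[\frac12+\frac14\bigl(\E[O\mid A_L=1]-\E[O\mid A_L=0]\bigr)\le\frac12+2^{-\rho R/4}.\qedhere\]
\end{proof}

The distribution does not depend on the decoder, so the theorem also applies to a random choice of a decoder. Rounding was used only in Lemma~\ref{lem:sim}. Under another common convention, the summands in~\eqref{eq:head} are rounded to $p$-bit fixed-point numbers and then added exactly. Binary search finds these sums as well. So the theorem holds for that convention with $s=O(dH(p+\log n'))$, where $n'$ is the total number of positions.

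\medskip

We turn to the upper bound. A softmax head computes a ratio of linear forms, a fact used for lower bounds in~\cite{koz,ksw}. We show that a sum of such ratios can evaluate any polynomial in long integers.

\begin{theorem}\label{thm:upper}
Let $P$ be a polynomial of degree at most $\Delta\ge1$ in $N$ variables, with integer coefficients of at most $m$ bits. Put
\[E=\Delta^2(N+1)^{2\Delta},\qquad J=(\Delta+1)(E+1).\]
Suppose that the input consists of an ignored prefix, then $N$ non-negative integers of prescribed lengths at most $m$, and then an ignored tail. Whether $P\ge0$ on these integers can be decided in dimension $9$ with no MLP, in either of the following ways:
\begin{enumerate}
\item[(a)] with two layers of one head each, whose matrices are absolute constants, if the tail has $J$ positions;
\item[(b)] with one layer of $J$ heads, if the tail has one position.
\end{enumerate}
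Both decoders work with infinite precision, and also with precision $O(\Delta^2(m+J\log J))$.
\end{theorem}

\begin{proof}
Give a bit $x$ of significance $2^k$ the positive \emph{weight} $2^k(1+x)$. Let $Z_v$ be the total weight of the bits of the $v$-th integer. It differs from this integer by a known constant. If the ignored prefix is non-empty, give its positions equal weights with sum $Z_0=1$; otherwise put $Z_0=0$. Rewrite $2P+1$ as a polynomial $\widetilde P(Z_0,\ldots,Z_N)$. Its values on inputs are odd integers, so it is enough to approximate it with error less than $1$.

\textbf{Reduction to one variable.}
Choose non-negative integers $e_0,\ldots,e_N$ so that, for each $k\le\Delta$, distinct multisets of $k$ indices give distinct sums. This can be done greedily. A new exponent $e$ only has to avoid equations $ke=\Sigma-\Sigma'$, where $1\le k\le\Delta$ and $\Sigma,\Sigma'$ are sums of at most $\Delta$ earlier exponents. There are at most $E/\Delta$ such equations, so we can take all $e_v\le E/\Delta$. Put
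\[u_z=\sum_{v=0}^N z^{e_v}Z_v.\]
For $k\le\Delta$, the power $u_z^k$ is a polynomial in $z$ of degree at most $E$. For every monomial of degree $k$ in $Z_0,\ldots,Z_N$, some coefficient of this polynomial is a positive integer multiple of that monomial. By Lagrange interpolation, the monomial is a linear combination of $u_1^k,\ldots,u_{E+1}^k$. Hence
\[\widetilde P=\sum_{z=1}^{E+1}\varphi_z(u_z)\]
for some univariate polynomials $\varphi_z$ of degree at most $\Delta$.

\textbf{Partial fractions.}
For any $\varepsilon>0$, we have the identity
\[\frac{\varphi_z(u)}{\prod_{k=1}^{\Delta+1}(1+k\varepsilon u)}
=\sum_{k=1}^{\Delta+1}\frac{\gamma_{z,k}}{1+k\varepsilon u},
\qquad
\gamma_{z,k}=\varphi_z\Bigl(-\frac1{k\varepsilon}\Bigr)\prod_{k'\ne k}\frac{k}{k-k'}.\]
Its left-hand side tends to $\varphi_z(u)$ as $\varepsilon\to0$. Enumerate the pairs $(z,k)$ as $(z_j,k_j)$ for $j=1,\ldots,J$, and write $\gamma_j=\gamma_{z_j,k_j}$. For small enough $\varepsilon$, on all inputs,
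\begin{equation}\label{eq:frac}
\Bigl|\widetilde P-\sum_{j=1}^J\frac{\gamma_j}{1+k_j\varepsilon u_{z_j}}\Bigr|\le\frac12.
\end{equation}

To estimate these numbers, put $\Lambda=m+J\log J$. Then $0<u_z\le2^{O(\Lambda)}$, and the interpolation coefficients have absolute value $2^{O(E\log E)}$. So the coefficients of $\varphi_z$ and the values $\varphi_z(u_z)$ have absolute value $2^{O(\Delta\Lambda)}$. We can therefore take $1/\varepsilon=2^{O(\Delta\Lambda)}$, which gives $|\gamma_j|\le2^{O(\Delta^2\Lambda)}$.

\textbf{The decoders.}
A state has three key coordinates, three query coordinates, one value coordinate, and two output coordinates that are initially $0$. A position that contributes weight $w$ to $Z_v$ has key $(1,e_v,\ln w)$, query $0$, and value $0$.

For (a), the $j$-th position of the tail has key $0$, query
\[\bigl(\ln(jk_j\varepsilon),\ \ln z_j,\ 1\bigr),\]
and value $j\gamma_j-(j-1)\gamma_{j-1}$, where $\gamma_0=0$. The matrices of the first layer select these coordinates. At the $j$-th position of the tail, the positions before the tail contribute $jk_j\varepsilon u_{z_j}$ to the denominator of~\eqref{eq:head}. The first $j$ positions of the tail contribute $j$ to the denominator and $j\gamma_j$ to the numerator. Thus the head writes
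\[\frac{j\gamma_j}{j+jk_j\varepsilon u_{z_j}}\]
into the first output coordinate. This is the $j$-th summand in~\eqref{eq:frac}. Before the tail, the head writes $0$. The second layer has zero scores and averages this coordinate into the last one. At the last position, the average has the sign of $\widetilde P$.

For (b), the tail position has value $1$, and its other coordinates are $0$. The matrices of head $j$ map this $1$ to the query $(\ln(k_j\varepsilon),\ln z_j,1)$ and to the value $\gamma_j$. So head $j$ outputs the $j$-th summand in~\eqref{eq:frac}, and these outputs are added in the last coordinate.

In both cases, we may round the summands to the nearest multiple of $1/(2J)$. This requires $O(\Delta^2\Lambda)$ bits and changes their sum by at most $1/4$. The second layer in (a) only has to keep the sign.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
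For all large $n$, there is a function $F_n\colon\{0,1\}^n\to\{0,1\}$ with the following properties.
\begin{enumerate}
\item It is computed by a two-layer, one-head decoder of dimension $9$ with no MLP, both with infinite precision and with precision $O(n)$. The matrices of this decoder do not depend on $n$.
\item Suppose that it is computed by a decoder with $L\le\sqrt{\log n}/\log\log n$ layers, dimension $d$, $H$ heads, precision $p$, and $T$ steps of chain of thought. Then
\[(T+1)\cdot(dHp)^L\ge n^{1-o(1)},\]
where the $o(1)$ term depends only on $n$. The same holds for randomized decoders with error at most $1/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put
\[k=\Bigl\lfloor\frac{\sqrt{\log n}}{\log\log n}\Bigr\rfloor,\qquad
W=2^{k+4}k(\lfloor\log n\rfloor+1).\]
Let $J$ be the number from Theorem~\ref{thm:upper} for $N=W$ and $\Delta=k+1$. Both $J$ and $W^k$ are $2^{O(k^2)}=n^{o(1)}$.

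For every $L\le k$ and every power of two $R\le n$, put
\[\rho(L,R)=\Bigl\lfloor\Bigl(\frac{n}{2WR}\Bigr)^{1/L}\Bigr\rfloor,\]
and take one $(L,\rho(L,R),R)$-tree whenever $\rho(L,R)\ge5$. There are at most $k(\lfloor\log n\rfloor+1)$ trees, and each has $m_1\le n/(2W)$. Together, they hold at most $W$ integers and at most $n/2$ bits.

The input to $F_n$ lists, in this order:
\begin{itemize}
\item as many ignored bits as are needed to reach length $n$;
\item the leaves of all trees;
\item the levels $t\ge1$ of all trees, sorted by non-increasing $m_t$;
\item an ignored tail of $J$ bits.
\end{itemize}
We set $F_n=1$ if and only if $\sum(\text{value of the root}-1)\ge0$, where the sum is over all trees.

After clearing denominators, this sum is a polynomial of degree at most $k+1$. Its arguments and coefficients have $O(n/W)$ bits. We may regard it as a polynomial in exactly $W$ variables by counting some ignored bits as variables. Theorem~\ref{thm:upper}(a) gives the first property, with precision $O(k^2(n/W+J\log J))=O(n)$.

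For the second property, put $s=dHp$. If $T+J>n/2$, there is nothing to prove. Otherwise, let $R$ be the least power of two with $R\ge T+J$. Then $R\le n$ and $R\le2J(T+1)$.

Suppose that $\rho(L,R)\ge32LWs\log n$, so that the input contains a tree for the pair $(L,R)$. Fix all ignored bits. In every other tree, make the value of the root equal to $1$: set its $c$ equal to its denominator, and set all other integers to $0$. Then $F_n$ becomes the function $\tree$ of the chosen tree.

For $t\ge1$, let $S_t$ start at level $t$ of this tree and end just before its level $t+1$, or just before the tail if $t=L$. Let $S_0$ be everything before $S_1$. By the sorting, every level inside $S_t$ has parameter at most $m_t$, so $|S_t|\le Wm_t$. By Theorem~\ref{thm:lower}, the decoder is correct with probability less than $2/3$, a contradiction.

Hence $(n/(2WR))^{1/L}\le33LWs\log n$, which gives
\[(T+1)s^L\ge\frac{n}{4WJ\,(33kW\log n)^k}=n^{1-o(1)}.\qedhere\]
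\end{proof}

\begin{corollary}\label{cor:hier}
Let $b(n)\le n$ be integers tending to infinity. Some functions of $n$ bits are computed by two-layer decoders of constant size and precision $O(b(n))$, but by no constant-depth decoders with $dHp=b(n)^{o(1)}$.
\end{corollary}

\begin{proof}
Take $F_{b(n)}$ and prepend $n-b(n)$ ignored bits. Neither Theorem~\ref{thm:lower} nor the precision in Theorem~\ref{thm:upper} depends on the length of the ignored prefix.
\end{proof}

When the depth to be beaten is known in advance, one layer is enough.

\begin{theorem}\label{thm:one}
Fix $L$, and let $T=T(n)\ge0$. There are functions of $n$ bits that are computed by one-layer decoders of dimension $9$ with $2^{O(L^2)}$ heads, no MLP, and precision $O_L(n)$, and for which every $L$-layer decoder with $T$ steps of chain of thought satisfies
\[(T+1)\cdot(dHp\log n)^L=\Omega_L(n).\]
\end{theorem}

\begin{proof}
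Put $W=2^{L+4}$, $R=T+1$, and $\rho=\lfloor(n/(2WR))^{1/L}\rfloor$. If $\rho<5$, the inequality holds for every function, and we take a constant one. Otherwise, take $\tree$ for a single $(L,\rho,R)$-tree. Write its levels in order, after an ignored prefix and before one ignored bit. Theorem~\ref{thm:upper}(b) gives the one-layer decoder. Theorem~\ref{thm:lower} forces $\rho<32LW\,dHp\log n$, and the inequality follows.
\end{proof}

The decoder of Theorem~\ref{thm:one} uses attention only in the last position, whose state does not depend on the input. It is thus a multi-head version of the single-token output transformer of~\cite{koz}. The size of such a transformer is at least a fixed positive power of the VC dimension of the communication matrix, for every partition of the input~\cite{strassen}. So all these VC dimensions are $O_L(1)$ for our functions, just as they are bounded for equality. Bounded VC dimension is therefore compatible with polynomial hardness at any fixed depth.

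It also follows that there is no general way to turn low-precision lower bounds into infinite-precision ones, even at the price of going from $L$ layers down to one. Our results do not decide whether the particular composition task of~\cite{cpw} stays hard with infinite precision. We also do not know whether the number of heads in Theorem~\ref{thm:one} can be made independent of $L$.

\end{document}
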